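\documentclass[technote,9pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Twenty Questions Games With Arbitrary Endings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gill and Wu showed that Twenty Questions can be made to end with ``Yes'' while staying within one question of the entropy $H$. We let the game end only when the latest answers spell a pattern from an arbitrary list. For every list and every finite distribution, the optimal average length is within one question of a max--min formula. It is also governed by a Kraft inequality built from hitting probabilities of a fair coin. If the best lengths satisfying this inequality average $H+R$, the optimum lies between $H+R$ and $H+R+\log(R+3)+3$, and the logarithmic term is sharp. We give closed forms, accurate to an absolute constant, for a single pattern and for games that must end in a tie. The latter answers a question of Golin and Li on balanced prefix codes: up to additive constants, their redundancy is $\frac12\log(1+H)$ in the worst case and $\frac14\log m$ for $m$ symbols of a fixed nonuniform memoryless source.
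\end{abstract}

\begin{IEEEkeywords}
Twenty questions game, entropy, Kraft inequality, constrained prefix codes, balanced codes
\end{IEEEkeywords}

\section{Introduction}

In Twenty Questions, an answerer draws an object $X$ from $\{1,\dots,n\}$ with positive probabilities $p_1,\dots,p_n$. A strategy for the questioner amounts to a binary prefix code, in which the codeword of an object lists the answers it produces. If the game may stop anywhere, Kraft's inequality describes the possible lengths, and the best average length is within one of the entropy $H=H(X)$.

Gill and Wu \cite{gw} pointed out that a real game stops only on a ``Yes,'' and proved that $H+1$ questions still suffice. This raises a broader question. Suppose the game must close with ten affirmative answers, or with any phrase from a long list. What replaces the entropy, and what replaces Kraft's inequality?

Fix a nonempty set $F$ of binary \emph{patterns}, finite or infinite. The set $\A$ of words ending with a pattern is an \emph{ending rule}. Equivalently, $\A$ is any nonempty set of words closed under prepending 0 and 1. Let $L$ be the least average length of a prefix code for $X$ contained in $\A$. We also consider the \emph{tie rule}, where $\A$ consists of the balanced words, those with equally many zeros and ones.

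Earlier work treats particular families. Codes ending in 1 were studied by Berger and Yeung \cite{by} and Capocelli \emph{et al.} \cite{cdp}, and can be optimized in quadratic time \cite{gxy}. Kraft-type conditions are known for special languages, such as words ending in one pattern \cite{gn} or containing few ones \cite{bdv}. Closest to this paper, Golin and Li \cite{gl} extended Mehlhorn's redundancy bound \cite{meh} to certain infinite alphabets with unequal letter costs, and applied it to restricted languages. They singled out the balanced words as a natural language whose redundancy they could not analyze \cite[Sec.~3]{gl}.

After a small example, we prove the following. Logarithms are to base 2.
\begin{itemize}
\item For every ending rule, $L$ is within one of a max--min value. If the rule is given by a deterministic automaton, a randomized polynomial-time algorithm attains $L+2$ in expectation (Section~\ref{sec:one}).
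\item For every ending rule, a Kraft inequality determines the redundancy up to its own logarithm. For some rules it does no better (Section~\ref{sec:kraft}).
\item Let $X$ be a block of $m$ symbols from a fixed nonuniform memoryless source, with min-entropy at least the length of every pattern. Then $L-H$ is, up to a constant independent of $F$, minus the logarithm of the chance that a pattern ends in a window of $\sqrt m$ coin tosses (Section~\ref{sec:window}).
\item For a single pattern and for the tie rule, a closed formula gives $L$ for every $X$ to within an absolute constant (Section~\ref{sec:closed}).
\end{itemize}
We do not optimize the additive constants. In particular, the bound $H+1$ of \cite{gw} is sharper than ours for that one rule.

\section{Bar Bet: Five Objects That Will Not Fit}

Let $U$ be the law of an infinite sequence of fair coin tosses. Let $E_t$ be the event that the first $t$ tosses form a word of $\A$, and for a set $S$ of times put
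\[
h(S)=U\Big(\bigcup_{t\in S}E_t\Big).
\]
Suppose a prefix code in $\A$ has lengths $\ell_1,\dots,\ell_n$. The event that the tosses begin with codeword $i$ lies in $E_{\ell_i}$, and these events are disjoint. Hence
\begin{equation}\label{eq:kraft}
\sum_{i:\,\ell_i\in S}2^{-\ell_i}\le h(S)\qquad\text{for every }S.
\end{equation}
When all words are allowed, this is Kraft's inequality.

Here is the bet. Challenge a friend to identify five objects using $2,3,3,3,3$ questions, always ending with ``Yes.'' The lengths pass test \eqref{eq:kraft}. Length two uses mass $1/4$ and length three uses mass $1/2$, while $h(\{2\})=h(\{3\})=1/2$ and $h(\{2,3\})=3/4$.

The friend loses. The long codewords must be $001,011,101,111$, which excludes both $01$ and $11$. Yet the same two masses in the opposite order are realized by $01,11,001,101$. The hitting probabilities overlook the fact that the questioner must stop without seeing later answers. We will determine how much this can cost.

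\section{Every Ending Rule to Within One Question}\label{sec:one}

Write $v\preceq w$ if $v$ is a prefix of $w$, possibly equal to it. For a probability measure $\nu$ on infinite binary sequences, let $\nu(w)$ be the probability of beginning with $w$. A random finite word defines such a measure by padding with zeros. Set
\[
V(\nu)=\sum_{i=1}^n\min_{w\in\A}\big(p_i|w|+\nu(w)\big),
\qquad V=\sup_\nu V(\nu).
\]
Each object pays for the length of its word and for the space that the word occupies. Two lemmas will be used throughout.

\begin{lemma}[Pricing Lemma]\label{lem:price}
For any nonempty set of words $\A$ and any $\nu$, we have $L\ge V(\nu)-1$. In particular, suppose that real numbers $\lambda_i$ and $\beta_i\in(0,1]$ satisfy
\[
\nu(w)\ge\beta_i\,p_i\,2^{(\lambda_i-|w|)/2}
\]
for all $i$ and all $w\in\A$ with $|w|\le\lambda_i$. Then
\[
L\ge\sum_i p_i\big(\lambda_i-2\log(1/\beta_i)\big)-2.
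\]
\end{lemma}
\begin{IEEEproof}
A prefix code satisfies $\sum_i\nu(w_i)\le1$, so $V(\nu)\le\sum_ip_i|w_i|+1$. For the second claim, the inequality $2^{x/2}-x\ge-1$ gives
\[
\beta2^{s/2}-s\ge-2\log(1/\beta)-1.
\]
Taking $s=\lambda_i-|w|$, we obtain
\[
|w|+\nu(w)/p_i\ge\lambda_i-2\log(1/\beta_i)-1
\]
for $|w|\le\lambda_i$. The same bound is trivial for longer words.
\end{IEEEproof}

For upper bounds we choose words at random and repair their collisions. Relaxing the prefix condition and restoring it with extra letters is an idea used by Golin, Mathieu and Young \cite{gmy}, with a different relaxation.

\begin{lemma}[Repair Lemma]\label{lem:repair}
Let $W_1,\dots,W_n$ be random words of $\A$, and put
\[
\bar\ell=\sum_ip_i\E|W_i|,\qquad
D=\sum_{i\ne j}p_j\Pr(W_i\preceq W_j).
\]
For an ending rule,
\[
L\le\bar\ell+\min\{D+1,\ \log(D+1)+3\}.
\]
For the tie rule, $L\le\bar\ell+2(D+1)$.
\end{lemma}
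\begin{IEEEproof}
The bounds are concave in $D$, so it suffices to treat fixed words. Say that $i$ precedes $j$ if $W_i$ is a proper prefix of $W_j$, or if $W_i=W_j$ and $i<j$. This is a strict partial order. Let $d_j$ count the objects preceding $j$, so that $\E d_X\le D$. If $i$ precedes $j$, then $d_i<d_j$. Thus the words sharing a value of $d_j$ form a prefix code.

Choose any prefix code of tags $t_d$ for these values. The words $t_{d_j}W_j$ form a prefix code, and for an ending rule they lie in $\A$. The tags $0^d1$ add at most $D+1$ to the average length. Alternatively, a nonnegative integer variable of mean at most $D$ has entropy at most $\log(e(D+1))$. A Shannon code for $d_X$ therefore adds at most $\log(D+1)+3$. For the tie rule, use the balanced tags $(01)^d10$.
\end{IEEEproof}

When the $W_i$ are independent, conditioning on $W_j$ shows that
\begin{equation}\label{eq:load}
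D\le\sup_v\sum_i\Pr(W_i\preceq v).
\end{equation}

\begin{theorem}\label{thm:one}
For every ending rule and every $X$,
\[
V-1\le L\le V+1.
\]
\end{theorem}
\begin{IEEEproof}
The lower bound is Lemma~\ref{lem:price}. For the upper bound we sum the deviation inequalities of an auxiliary game, as in price-of-anarchy arguments \cite{rough}.

Fix $w^\circ\in\A$. Player $i$ chooses a word $w_i\in\A$ of length at most $|w^\circ|+1/p_i$ and pays
\[
p_i|w_i|+\sum_{j\ne i}p_j\mathbf 1\{w_i\preceq w_j\}.
\]
Every finite game has an equilibrium in independent mixed strategies \cite{nash}. Let $W_1,\dots,W_n$ be drawn from one, independently of $X$, and let $\nu$ be the law of $W_X$.

By switching to $w$, player $i$ would pay at most $p_i|w|+\nu(w)$ on average. The minimum of this expression over $\A$ is attained at a word available to the player, since all longer words do worse than $w^\circ$. The expected payments therefore total at most $V(\nu)$. They also total exactly $\bar\ell+D$. Lemma~\ref{lem:repair} gives $L\le V(\nu)+1$.
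\end{IEEEproof}

The Repair Lemma also yields an algorithm.

\begin{theorem}\label{thm:alg}
Given rational probabilities and a deterministic automaton accepting an ending rule $\A$, a randomized algorithm finds, in expected polynomial time, a prefix code in $\A$ whose average length has expectation at most $L+2$.
\end{theorem}
\begin{IEEEproof}
Let the automaton have $q$ states. In an optimal code tree, no state repeats along an unbranched stretch, since the loop could be cut out. Each path has at most $n$ such stretches, so all codewords have length at most $nq$.

Use variables $x_{its}\ge0$ for objects $i$, lengths $0\le t\le nq$ and states $s$, with $x_{its}=0$ unless $s$ is accepting. Let $\Pi$ be the transition matrix of the automaton under fair tosses, and let $\mu_{0s}$ indicate the initial state. Define
\[
z_{ts}=2^{-t}\sum_ix_{its},\qquad
\mu_{t+1,s'}=\sum_s(\mu_{ts}-z_{ts})\Pi(s,s').
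\]
Minimize $\sum p_i\,t\,x_{its}$ subject to $\sum_{t,s}x_{its}=1$ and $z_{ts}\le\mu_{ts}$. This linear program has polynomial size. An optimal code gives a feasible point, with $\mu_{ts}$ the probability of being in state $s$ at time $t$ without having completed a codeword earlier. So the minimum is at most $L$.

Given an optimal solution, consider the process that reads bits and stops at $(t,s)$ with probability $z_{ts}/\mu_{ts}$, where $0/0=0$. Let $\pi(w)$ be the probability that it stops at $w$ when its input begins with $w$. By induction on $t$, the sum of $2^{-t}\pi(w)$ over words of length $t$ leading to $s$ is $z_{ts}$.

Independently for each $i$, choose $(t,s)$ with probability $x_{its}$, and then choose such a word $W_i=w$ with probability $2^{-t}\pi(w)/z_{ts}$. This can be sampled one transition at a time, backwards from $(t,s)$. Now $\sum_i\Pr(W_i=w)=\pi(w)$, and $\sum_{w\preceq v}\pi(w)\le1$ for every $v$. Thus $\bar\ell\le L$, and $D\le1$ by \eqref{eq:load}. Prepend the tags $0^d1$ of Lemma~\ref{lem:repair}.
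\end{IEEEproof}

\section{A Kraft Inequality for Every Ending Rule}\label{sec:kraft}

Let $K$ be the least value of $\sum_ip_i\ell_i$ over nonnegative integer lengths satisfying \eqref{eq:kraft}, and put $R=K-H$. These quantities depend on the rule only through $h$. Since \eqref{eq:kraft} is necessary and implies the ordinary Kraft inequality, $H\le K\le L$.

The bar bet showed that \eqref{eq:kraft} is not sufficient. To bound the loss we use the classical energy inequality of martingale theory \cite{garsia}, whose short proof we include.

\begin{lemma}[Energy Inequality]\label{lem:energy}
Let $\Omega_1,\dots,\Omega_n$ be disjoint events, and let $y_i$ be the conditional probability of $\Omega_i$ given the first $\ell_i$ tosses. Then $\Lambda=\sum_iy_i$ satisfies $\E_U2^\Lambda<4$.
\end{lemma}
\begin{IEEEproof}
Order the indices so that $\ell_1\le\dots\le\ell_n$. Given the first $\ell_i$ tosses, the conditional mean of $\sum_{j\ge i}y_j$ is the conditional probability of $\bigcup_{j\ge i}\Omega_j$, which is at most one. We have
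\[
\Lambda^r\le r!\sum_{i_1\le\dots\le i_r}y_{i_1}\cdots y_{i_r}.
\]
Taking expectations and summing out the last index repeatedly gives $\E_U\Lambda^r\le r!$. Hence $\E_U2^\Lambda\le\sum_{r\ge0}(\ln2)^r<4$.
\end{IEEEproof}

\begin{theorem}\label{thm:kraft}
For every ending rule and every $X$,
\[
H+R\le L\le H+R+\log(R+3)+3.
\]
\end{theorem}
\begin{IEEEproof}
Take lengths attaining $K$, and let $N$ be the largest. Let object $i$ demand $2^{N-\ell_i}$ strings from $E_{\ell_i}$, viewed as a subset of $\{0,1\}^N$. Inequality \eqref{eq:kraft} gives Hall's marriage condition for these demands. So there are disjoint sets $\Omega_i\subseteq E_{\ell_i}$ with $U(\Omega_i)=2^{-\ell_i}$.

Independently choose $\omega_i$ uniformly from $\Omega_i$, and let $W_i\in\A$ be its first $\ell_i$ bits. For any string $\omega$ of length $N$,
\[
\Pr(W_i\preceq\omega)=y_i(\omega),
\]
in the notation of Lemma~\ref{lem:energy}. Since $W_i\preceq W_j$ implies $W_i\preceq\omega_j$, we have $D\le\E_\nu\Lambda$, where $\nu$ is the law of $\omega_X$.

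The density $f$ of $\nu$ with respect to $U$ on $\{0,1\}^N$ equals $p_i2^{\ell_i}$ on $\Omega_i$. Consequently $\E_\nu\log f=K-H=R$. By Jensen's inequality and Lemma~\ref{lem:energy},
\[
\E_\nu\Lambda-R=\E_\nu\log\frac{2^\Lambda}{f}\le\log\E_U2^\Lambda<2.
\]
Thus $\bar\ell=K$ and $D\le R+2$. Apply Lemma~\ref{lem:repair}.
\end{IEEEproof}

We next magnify the bar bet to show that the logarithm is needed, with coefficient one. From here on, $c$ is a positive absolute constant that may change from line to line, and $a\asymp b$ means that $a/b$ lies between two such constants.

Let $u_t$ be the probability that $t$ tosses are balanced. For even $t\ge0$,
\begin{equation}\label{eq:u}
(2+2t)^{-1/2}\le u_t\le(1+t)^{-1/2}.
\end{equation}
For even $t$, the probability that no nonempty prefix of $t$ tosses is balanced is also $u_t$ \cite[Ch.~III]{feller}.

\begin{theorem}\label{thm:sharp}
There is a sequence of ending rules and distributions with $R\to\infty$ and
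\[
L\ge H+R+\log(R+3)-O(1).
\]
\end{theorem}
\begin{IEEEproof}
Let $M$ be large and $N=2^{M-1}$. The patterns consist of the marker $0^{M-1}1$ followed by any balanced word, possibly empty. For $t\le N+1$, summing over the time $s$ at which the marker ends gives
\begin{equation}\label{eq:density}
U(E_t)\le2^{-M}\sum_{s=0}^tu_{t-s}\le2N^{-1/2}.
\end{equation}

\emph{Lengths satisfying \eqref{eq:kraft}.} Let $T$ be the set of even $t$ with $M\le N-t\le N/2$. For $t\in T$, let $C_t\subseteq E_t$ be the following event: the first marker ends at an even time $s\le t$, and $t$ is the last time in $[s,N]$ at which the tosses after $s$ are balanced. These events are disjoint.

Markers cannot overlap, so the first one ends at a given $s\in[M,N]$ with probability at least $2^{-M}(1-N2^{-M})=1/(4N)$. By \eqref{eq:u},
\[
U(C_t)\ge\frac{u_{N-t}}{4N}\sum_{\substack{M\le s\le t\\ s\text{ even}}}u_{t-s}
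\ge\frac{c}{\sqrt{N(N-t)}}.
\]
Since $t\ge N/2$, we can choose integers $a_t$ with
\[
a_t2^{-t}\le U(C_t),\qquad a_t2^{-t}\asymp\frac1{\sqrt{N(N-t)}}.
\]
Create $a_t$ objects with $\ell_i=t$ for each $t\in T$. Disjointness of the $C_t$ gives \eqref{eq:kraft}. Assign the probabilities
\[
p_i=\frac{2^{-\ell_i}}Z\sqrt{\frac N{N-\ell_i}},
\qquad Z\asymp\sum_{t\in T}\frac1{N-t}\asymp M,
\]
where $Z$ is the normalizing constant. Put $K'=\sum_ip_i\ell_i$. Then $K\le K'$, and
\[
R\le K'-H=\sum_ip_i\log(p_i2^{\ell_i})\le M.
\]

\emph{A lower bound on $L$.} Let $\nu$ be the average of $U(\cdot\mid E_N)$ and $U(\cdot\mid E_{N+1})$. Consider $w\in\A$ with $|w|\le N$. Appending a balanced word to $w$ keeps it in $\A$, and one of $N-|w|$ and $N+1-|w|$ is even. So \eqref{eq:u} and \eqref{eq:density} give
\[
\nu(w)\ge c\,2^{-|w|}\sqrt{\frac N{N+2-|w|}}.
\]
Put $\lambda_i=\ell_i+\log Z$, which lies in $[\ell_i,N]$ for large $M$. If $|w|=\lambda_i-s$ with $s\ge0$, then $N+2-|w|\le(N-\ell_i)(3+s)$. Therefore
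\[
\nu(w)\ge c\,p_i\,2^s(3+s)^{-1/2}\ge c\,p_i\,2^{s/2}.
\]
Lemma~\ref{lem:price} yields
\[
L\ge K'+\log Z-O(1)\ge K+\log M-O(1).
\]
This proves the inequality, since $R\le M$. Finally, $L-K\to\infty$, so $R\to\infty$ by Theorem~\ref{thm:kraft}.
\end{IEEEproof}

\section{The Cost of an Ending for Memoryless Sources}\label{sec:window}

The last example spreads its probabilities over many scales. With only one scale, a single hitting probability determines $L$ up to a constant. Define
\[
J_i=\lceil\log(1/p_i)\rceil,\qquad J=J_X,\qquad P_j=\Pr(J=j).
\]
Say that $X$ has \emph{width} $\sigma$ with constant $\kappa$ if $\sigma$ is a positive integer and, for some real $j_0$,
\begin{equation}\label{eq:width}
P_j\le\frac\kappa\sigma\Big(1+\frac{|j-j_0|}\sigma\Big)^{-2}\qquad\text{for all }j.
\end{equation}

By a \emph{memoryless block} we mean $m$ independent symbols from a fixed finite distribution that is not uniform on its support. Then $\log(1/p_X)$ is a sum of $m$ bounded i.i.d.\ variables with positive variance. By the nonuniform Berry--Esseen theorem \cite[Ch.~V]{petrov}, the distribution function of the standardized sum differs from the normal one by $O(m^{-1/2}(1+|x|)^{-3})$ at $x$. Hence \eqref{eq:width} holds with $\sigma=\lceil\sqrt m\rceil$, $j_0=H$, and $\kappa$ independent of $m$.

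Let $h_\sigma$ be the probability that, in a two-sided sequence of fair tosses, some pattern ends at one of $\sigma$ given consecutive positions.

\begin{theorem}\label{thm:window}
Suppose $X$ has width $\sigma$ with constant $\kappa$, and no pattern is longer than $\min_i\log(1/p_i)$. Then
\[
L=H+\log(1/h_\sigma)+O(1),
\]
where the error is bounded in terms of $\kappa$ alone.
\end{theorem}
\begin{IEEEproof}
Put $r=\log(1/h_\sigma)$ and $B=\lfloor(J-j_0)/\sigma\rfloor$. On the block of $\sigma$ integers where $B=b$, we have
\begin{equation}\label{eq:block}
P_j\le\frac{\kappa}{\sigma\max(1,b^2)}.
\end{equation}
Thus $\E\log(1+|B|)$, and hence $H(B)$, is $O(1)$.

Extend the tosses to the left, and let $\tilde E_t$ be the event that a pattern ends at time $t$. Then $E_t\subseteq\tilde E_t$, with equality once $t$ is at least the length of every pattern.

For the lower bound, take any prefix code in $\A$ and put $Z=J+\lfloor r\rfloor-|w_X|$. The objects with $B=b$ and $Z=z$ have lengths among $\sigma$ consecutive integers, and satisfy $p_i\le2^{1+r-z-|w_i|}$. By \eqref{eq:kraft},
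\[
\Pr(B=b,Z=z)\le2^{1+r-z}h_\sigma=2^{1-z}.
\]
So $\Pr(Z\ge z\mid B=b)\le2^{2-z}/\Pr(B=b)$. Summing these tails, each capped at one, gives $\E Z\le H(B)+4$. Hence $L\ge H+r-H(B)-5$.

For the upper bound, let $g(w)$ be the distance from $w\in\A$ back to its longest proper prefix in $\A$, capped at $\sigma$. If there is no such prefix, set $g(w)=\sigma$. For $t\ge\min_iJ_i$,
\[
\sum_{w\in\A,\,|w|=t}2^{-t}g(w)
\ge\sum_{s=1}^\sigma\Pr\Big(\tilde E_t\setminus\bigcup_{t-s<t'<t}\tilde E_{t'}\Big)=h_\sigma.
\]
The equality holds because, by stationarity, term $s$ is the probability that the first hit in a window occurs at position $s$.

Independently choose $W_i$ among the words of $\A$ of length $J_i+\lceil r\rceil$, with probability proportional to $g$. Then $\Pr(W_i=w)\le p_i\,g(w)$. Fix a word $v$, and consider its prefixes in $\A$ whose lengths lie among $\sigma$ consecutive integers. Their values of $g$ total at most $2\sigma$, since the first is at most $\sigma$ and the others telescope. By \eqref{eq:load} and \eqref{eq:block},
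\[
D\le\sum_{b\in\mathbb Z}\frac{2\kappa}{\max(1,b^2)}\le9\kappa.
\]
Since $\bar\ell\le H+r+2$, Lemma~\ref{lem:repair} completes the proof.
\end{IEEEproof}

\section{Closing Phrases and Tied Games}\label{sec:closed}

We now drop all assumptions on $X$ and solve two rules in closed form. In case (a), $\A$ is the ending rule of a single pattern of length $k$. In case (b), $\A$ is the tie rule. For $j\ge0$, define
\begin{align*}
\text{(a)}\quad\Gamma_j&=1+2^kP_j,\\
\text{(b)}\quad\Gamma_j&=1+\sum_{j'\ge j}P_{j'}\sqrt{\frac{1+j'}{1+j'-j}}.
\end{align*}
We would like to give an object with $J_i=j$ a word of length $j+\log\Gamma_j$. To keep these lengths in order, we use the smoother quantities
\begin{align*}
\text{(a)}\quad G_j&=1+2^k\sum_{j'}P_{j'}2^{-|j'-j|/2},\\
\text{(b)}\quad G_j&=1+\sum_{j'}P_{j'}\sqrt{1+j'}\,\varphi(j'-j),
\end{align*}
where $\varphi(s)=(1+s)^{-1/2}$ for $s\ge0$ and $\varphi(s)=2^{s/2}$ for $s<0$. Let $\lambda(j)$ be the least even integer that is at least $j+\log G_j$. Then
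\begin{equation}\label{eq:size}
\frac{p_i}{8G_j}\le2^{-\lambda(j)}\le\frac{p_i}{G_j}\qquad\text{when }J_i=j.
\end{equation}

\begin{lemma}[Smoothing Lemma]\label{lem:smooth}
In both cases, $\Gamma_j\le G_j$ and $\E\log(G_J/\Gamma_J)\le3$. The function $\lambda$ is nondecreasing, and
\[
\tfrac12|j'-j|-2\le|\lambda(j')-\lambda(j)|\le\tfrac32|j'-j|+2.
\]
In case (b), $1+\lambda(j)\asymp1+j$.
\end{lemma}
\begin{IEEEproof}
Every term of $\Gamma_j$ appears in $G_j$. We have $\Gamma_j\ge2^kP_j$ in case (a) and $\Gamma_j\ge P_j\sqrt{1+j}$ in case (b). So in both cases
\[
P_j\,\frac{G_j-\Gamma_j}{\Gamma_j}\le\sum_{j'\ne j}P_{j'}2^{-|j'-j|/2}.
\]
Summing over $j$ gives $\E[G_J/\Gamma_J]\le1+2/(\sqrt2-1)<8$, and Jensen's inequality applies.

Consecutive values of either kernel differ by a factor of at most $\sqrt2$, so the same is true of $G_j$. The increments of $j+\log G_j$ therefore lie in $[1/2,3/2]$, which gives the claims about $\lambda$. For the last claim, note that $G_0=2$ in case (b).
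\end{IEEEproof}

\begin{theorem}\label{thm:closed}
In cases (a) and (b), for every $X$,
\[
L=H+\E\log\Gamma_J+O(1),
\]
where the error is bounded by an absolute constant.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:smooth}, it suffices to prove $L=\E\lambda(J)+O(1)$. We will use the fact that a uniformly chosen balanced word of length $t$ begins with a given balanced word $w$, where $|w|\le t$, with probability
\begin{equation}\label{eq:bridge}
2^{-|w|}\,u_{t-|w|}/u_t.
\end{equation}

\emph{Upper bound.} Independently choose $W_i$ uniformly from the words of $\A$ of length $\lambda(J_i)$. Such words exist in case (a), because $P_j>0$ implies $P_j\ge2^{-j}$ and hence $\lambda(j)\ge k$.

Take distinct objects $i,i'$ with $J_i=j$ and $J_{i'}=j'$, and put $d=\lambda(j')-\lambda(j)$. The event $W_i\preceq W_{i'}$ requires $d\ge0$. In that case Lemma~\ref{lem:smooth} gives $j'\ge j-4$ and $d\ge|j'-j|/2-2$.

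In case (a), all but the last $k$ bits of $W_{i'}$ are fair tosses, so
\begin{align*}
\Pr(W_i\preceq W_{i'})&\le2^{-\lambda(j)}\max(1,2^{k-d})\\
&\le c\,2^{-\lambda(j)}\big(1+2^k2^{-|j'-j|/2}\big).
\end{align*}
In case (b), \eqref{eq:u} and \eqref{eq:bridge} give
\begin{align*}
\Pr(W_i\preceq W_{i'})&=2^{-\lambda(j)}u_d/u_{\lambda(j')}\\
&\le c\,2^{-\lambda(j)}\sqrt{1+j'}\,\varphi(j'-j).
\end{align*}
In either case, multiplying by $p_{i'}$ and summing over $i'$ gives at most $c\,2^{-\lambda(j)}G_j$, which is at most $c\,p_i$ by \eqref{eq:size}. Thus $D=O(1)$, and Lemma~\ref{lem:repair} gives $L\le\E\lambda(J)+O(1)$.

\emph{Lower bound.} We construct $\nu$ so that
\begin{equation}\label{eq:target}
\nu(w)\ge c\,2^{-|w|}\,\Gamma_j\,2^{-s/2}
\end{equation}
whenever $w\in\A$ has length $\lambda(j)-s$ with $s\ge0$.

In case (a), draw $J$ and an independent integer $S\ge0$ with $\Pr(S=s)$ proportional to $2^{-s/2}$. Choose a uniform word of $\A$ of length $\lambda(J)-S$, or the empty word if there is none. Let $\nu$ be the average of its law and $U$. Then
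\[
\nu(w)\ge c\,2^{-|w|}\big(1+2^kP_j2^{-s/2}\big),
\]
which gives \eqref{eq:target}.

In case (b), let $\nu$ be the average of $U$ and the law of $W_X$. For $j'\ge j$, Lemma~\ref{lem:smooth} gives
\[
1\le1+\lambda(j')-|w|\le c\,(1+j'-j)(1+s).
\]
By \eqref{eq:u} and \eqref{eq:bridge}, $\nu(w)\ge c\,2^{-|w|}\Gamma_j(1+s)^{-1/2}$. This gives \eqref{eq:target}, since $1+s\le2^s$ for integers $s\ge0$.

Combining \eqref{eq:size} and \eqref{eq:target}, we get $\nu(w)\ge c\,p_i(\Gamma_j/G_j)2^{s/2}$ when $J_i=j$. By Lemmas~\ref{lem:price} and \ref{lem:smooth},
\[
L\ge\E\lambda(J)-2\,\E\log\frac{G_J}{\Gamma_J}-O(1)\ge\E\lambda(J)-O(1).
\]
\end{IEEEproof}

\begin{corollary}\label{cor:final}
Under the tie rule, every $X$ satisfies
\[
L\le H+\tfrac12\log(1+H)+O(1),
\]
and uniform distributions attain this bound up to an absolute constant. For a memoryless block of $m$ symbols,
\begin{align*}
\text{(a)}\quad L&=H+\max\{0,\ k-\tfrac12\log m\}+O(1),\\
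\text{(b)}\quad L&=H+\tfrac14\log m+O(1),
\end{align*}
where the errors depend only on the distribution of one symbol.
\end{corollary}
\begin{IEEEproof}
In case (b), $\Gamma_j\le1+\sqrt{1+j}$, with equality if $P_j=1$. Together with Jensen's inequality, this proves the first assertion.

Now let $X$ be a memoryless block. Then $P_j=O(m^{-1/2})$, the variance of $J$ is $O(m)$, and $J$ always lies between two positive multiples of $m$. In particular, $H(J)\le\frac12\log m+O(1)$. Claim (a) follows from
\[
\max\{0,k-H(J)\}\le\E\log\Gamma_J\le\log\big(1+2^k\max_jP_j\big).
\]

For (b), put $Q_j=\sum_{j'\ge j}P_{j'}(1+j'-j)^{-1/2}$, so that $\Gamma_j=1+\Theta(\sqrt m)\,Q_j$. Splitting the sum at $j'-j=\sqrt m$ gives $Q_j=O(m^{-1/4})$, which proves the upper bound. For the lower bound, let $T_j=\Pr(J\ge j)$ and let $J'$ be an independent copy of $J$. Jensen's inequality, conditioned on $J'\ge j$, gives
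\[
Q_j\ge T_j^{3/2}\big(1+\E|J'-j|\big)^{-1/2}.
\]
Since $\Pr(T_J\le x)\le x$, we have $\E\log T_J\ge-\log e$. Also $\E|J'-J|=O(\sqrt m)$. One more use of Jensen's inequality gives $\E\log Q_J\ge-\frac14\log m-O(1)$, as required.
\end{IEEEproof}

The cost $\frac12\log H$ for uniform distributions matches the familiar redundancy of fixed-length balanced codes \cite{knuth}. The threshold $\frac12\log m$ in (a) is the amount saved by abandoning the prefix condition \cite{sv}. Part (b) shows that a tied game recovers exactly half of that saving.

\section{Conclusion}

Whatever patterns are chosen to end Twenty Questions, one formula gives the best average length to within a question. A Kraft inequality made of coin-tossing probabilities gives the redundancy to within its logarithm, and in general no closer. For a long block from a nonuniform memoryless source, the terminating yes of Gill and Wu can be lengthened to any $\frac12\log m$ prescribed answers at bounded cost. Insisting on a tie costs $\frac14\log m+O(1)$ questions.

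\end{document}
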